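# NF-ULA with Poisson data: an exact ergodicity criterion for Gaussian-tailed priors and the lifetime of the chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of NF-ULA, the normalizing flow-based unadjusted Langevin algorithm of Cai et al., requires a log-likelihood with Lipschitz gradient. Its authors also ran the algorithm successfully on computed tomography (CT) with Poisson noise, where this gradient grows exponentially, and left the explanation open. We study how far their guarantees extend to this model. Let $A$ be the forward matrix. Suppose that the drift, apart from its exponential terms, equals $-Qx$ up to a bounded Lipschitz term, with $Q$ positive definite, and that the step size satisfies $\delta<1/\|Q\|$. We prove that the chain is geometrically ergodic if all the matrices $A(I-\delta Q)^kA^\top$, $k\ge0$, are entrywise nonnegative, and that otherwise it has no invariant probability measure. For any scanner with two disjoint rays, one linear coupling layer arbitrarily close to the identity produces the second case. For nonnegative $A$ and a class of priors that includes additive ReLU flows, the chain nevertheless approximates the posterior from burn-in until iteration $\exp\big((1-o(1))\log^2(1/\delta)/(4a_*^2\delta)\big)$ as $\delta\to0$, where $a_*$ is the largest row norm of $A$. For an explicit class of scanners and Gaussian-tailed priors this horizon is sharp, including its constant.

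## 1. Introduction

In transmission CT, an image $x\in\mathbb R^d$ is observed through independent photon counts $y_j\sim\operatorname{Poisson}(w_je^{-a_j\cdot x})$, one for each ray. Bayesian reconstruction requires samples from the posterior, and the unadjusted Langevin algorithm (ULA) is a common way to obtain them.

Following the plug-and-play method of Laumont et al. [2], Cai et al. [1] introduced NF-ULA, which combines ULA with a normalizing flow prior and a penalty outside a compact set. Under Lipschitz assumptions they prove geometric ergodicity and a bias bound which, optimized over the running time, has order $\sqrt{\delta\log(1/\delta)}$. The Poisson likelihood violates these assumptions. Their experiment with it [1, Appendix B] nonetheless gives good reconstructions, and their conclusion asks for an explanation.

Superlinear drifts are a known source of instability. Roberts and Tweedie [3] proved that one-dimensional ULA is transient when the drift is superlinear in both tails. Related failures for polynomial drifts appear in [4, 5]. Most later work therefore changes the scheme, by taming [6], skew-symmetric increments [7] or implicit steps [8]. For Poisson models, truncated gradients are used in [9], and reflections and mirror maps in [10]. The instability arguments of [3–5] rest on an overshoot that lands in another steep region. They do not settle the CT model, because $e^{-a_j\cdot x}$ is steep on one side only and an overshoot lands on its flat side.

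Another line of work shows that unstable schemes can still be useful. Milstein and Tretyakov [11] discard exploding trajectories, and Johnston [12] recently studied Euler approximations that may blow up. Bou-Rabee and Hairer [13] prove mixing of the Metropolis-adjusted algorithm up to an exponentially small remainder. To our knowledge, neither an exact ergodicity criterion nor a sharp lifetime was known for ULA with a Poisson likelihood.

### 1.1. Our contributions

1. For Gaussian-tailed priors and $\delta<1/\|Q\|$, we give a necessary and sufficient condition for NF-ULA to have an invariant probability measure (Theorem 3.1). It holds for every real matrix $A$, and so also covers Poisson regression with the log link.
2. If $A$ is nonnegative, the condition fails and the parameters are generic, the chain diverges almost surely (Theorem 3.2).
3. For nonnegative $A$ and small $\delta$, we prove a non-asymptotic error bound for the unmodified algorithm (Theorem 3.4). It applies to additive ReLU flows and stays informative for more than $e^{1/\delta}$ iterations. For Lipschitz scores its bias term has the same order as in [1].
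4. We exhibit a class of models on which the horizon of this bound is attained, with the exact constant in the exponent (Theorem 3.5).

Section 2 describes the model and the priors. Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. The proofs are in the Appendix.

## 2. Mathematical background

### 2.1. NF-ULA for the Poisson likelihood

Let $A$ have rows $a_1,\dots,a_m$, with the attenuation constant absorbed, and let $w_j>0$. We assume that the rows are nonzero and distinct. This loses nothing, since zero rows can be dropped and equal rows merged. In CT the entries of $A$ are nonnegative, so $AA^\top$ is entrywise nonnegative.

Let $q$ be the prior density, $\Omega$ a compact convex set and $\alpha,\lambda>0$. The target of NF-ULA is

$$\pi(x)\propto\exp\Big(-U_0(x)-\sum_jw_je^{-a_j\cdot x}\Big),\qquad U_0(x)=y\cdot Ax-\alpha\log q(x)+\frac{\operatorname{dist}(x,\Omega)^2}{2\lambda}.$$

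With $b_0=-\nabla U_0$, the algorithm reads

$$X_{n+1}=X_n+\delta b_0(X_n)+A^\top h(X_n)+\xi_{n+1},\qquad h_j(x)=\delta w_je^{-a_j\cdot x},\tag{2.1}$$

where the $\xi_n$ are independent $\mathcal N(0,2\delta I)$ vectors. We call $h_j(X_n)$ the *kick* on row $j$ at time $n$.

### 2.2. Priors

We use two classes of models. The first is contained in the second.

**Assumption 2.1 (Gaussian tails).** We have $b_0(x)=-Qx+\beta(x)$, where $Q$ is symmetric positive definite and $\beta$ is bounded and Lipschitz.

This holds with $Q=\alpha H+I/\lambda$ whenever $\nabla\log q(x)+Hx$ is bounded and Lipschitz for a positive semidefinite $H$. Examples are affine flows, finite Gaussian mixtures with a common covariance, and Huber total variation priors.

**Assumption 2.2 (piecewise Lipschitz drift).** The function $U_0$ is locally Lipschitz. There is a finite, possibly empty, union $\Sigma$ of hyperplanes such that $b_0=-\nabla U_0$ is Lipschitz on each component of $\mathbb R^d\setminus\Sigma$. The field $b_0$ is extended measurably to $\Sigma$, and for some $C,\kappa>0$ and all $x$,

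$$|b_0(x)|\le C(1+|x|),\qquad x\cdot b_0(x)\le-\kappa|x|^2+C.$$

Flows have a standard Gaussian latent distribution throughout. Consider a flow built from invertible affine layers and additive couplings with ReLU networks. Its normalizing map $G$ has finitely many affine pieces $Jx+g$ and a constant Jacobian determinant. On each piece,

$$x\cdot\nabla\log q(x)=-G(x)\cdot(G(x)-g)\le|g|^2/4 .$$

Hence Assumption 2.2 holds for all $\alpha,\lambda,\Omega$. The same is true when $\log q$ is a sum of such log-densities over image patches.

The next lemma shows that Assumption 2.1 covers every flow of the triangular form in [1, Section 3.3] whose score is Lipschitz. Compositions of triangular layers with a common ordering keep this form.

**Lemma 2.3.** *Let $G_j(x)=\varphi_j(x_{<j})x_j+\eta_j(x_{<j})$ for $j=1,\dots,d$, with $\varphi_j,\eta_j$ continuous and $\varphi_j$ nowhere zero. Then $\nabla\log q$ exists and is Lipschitz if and only if $G$ is affine.*

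*Proof.* See Appendix A.1.

**Remark.** The sufficient condition for a Lipschitz score in [1, Section 3.3] therefore cannot hold as stated. The map $G(x)=(x_1,x_2+|x_1|)$ satisfies it and has a discontinuous score. This is why Assumption 2.2 allows jumps.

## 3. Theoretical Analysis

### 3.1. Notations

Inequalities between vectors or matrices are entrywise. We write $\langle x\rangle=1+|x|$ and $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. Set

$$a_*=\max_j|a_j|,\qquad \ell=\log(1/\delta),\qquad T_\delta=\exp\Big(\frac{\ell^2}{4a_*^2\delta}\Big).$$

Under Assumption 2.1 and for $0<\delta<1/\|Q\|$, define

$$S=I-\delta Q,\qquad K_k=AS^kA^\top\quad(k\ge0).$$

The spectrum of $S$ lies in $(0,1)$. Thus each $K_k$ is symmetric, has a positive diagonal, and has entries bounded in absolute value by $a_*^2$.

Row $i$ *rings* if $K_k(j,i)<0$ for some $k$ and $j$, and we write $k(i)$ for the least such $k$. By symmetry, row $j$ then rings too.

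We call $Q$ *non-resonant* if, for each $i$, the numbers $k\,a_i\cdot Qa_j$ with $k\ge1$ and $j\le m$ are pairwise distinct. If no two rows are parallel, this excludes only countably many hyperplanes of matrices $Q$.

Constants $C,c>0$ may change from line to line. They depend on the model, including its dimension, and where relevant on the starting point.

### 3.2. Existence of an invariant distribution

A large kick $R$ on row $i$ moves the chain to about $Ra_i$, and the linear drift then carries it to $RS^ka_i$. If $a_j\cdot S^ka_i<0$, row $j$ receives a kick that is exponential in $R$. The first theorem says that this is the only obstruction to ergodicity, and that a single negative entry is enough.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $0<\delta<1/\|Q\|$.*

*(i) If $K_k\ge0$ for every $k\ge0$, then (2.1) has a unique invariant probability measure $\pi_\delta$. There are a continuous $V\ge1+|x|^2$ and constants $C$ and $\rho<1$ such that, for all $x$ and $n$,*

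$$\sup_{|f|\le V}|\mathbb E_xf(X_n)-\pi_\delta(f)|\le CV(x)\rho^n.$$

*(ii) If some $K_k$ has a negative entry, then (2.1) has no invariant probability measure. Moreover, $n^{-1}\sum_{k<n}\mathbb P_x(X_k\in B)\to0$ for every $x$ and every bounded $B$.*

*Proof.* See Appendix A.2.

**Remark.** The criterion does not involve the doses $w_j$, the data or the set $\Omega$. If it holds at $\delta$, it holds at every $\delta'<\delta$, because $I-\delta'Q$ is a convex combination of $I$ and $S$.

For CT with generic parameters, case (ii) can be strengthened.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $AA^\top\ge0$, and let $Q$ be non-resonant. For all but countably many $\delta\in(0,1/\|Q\|)$, the following holds: if some $K_k$ has a negative entry, then $|X_n|\to\infty$ almost surely from every starting point.*

*Proof.* See Appendix A.3.

### 3.3. Convergence over a finite horizon

Put $u_j(x)=e^{-a_j\cdot x}$. When $AA^\top\ge0$, no kick lowers any line integral in the step in which it is applied. As a result, at moderate distances a large kick requires a large noise increment in the preceding step.

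**Lemma 3.3.** *Let Assumption 2.2 hold, with $AA^\top\ge0$ and $\delta\le1$. Then*

$$u_j(X_{n+1})\le u_j(X_n)\exp\big(-\delta w_j|a_j|^2u_j(X_n)+C\delta\langle X_n\rangle-a_j\cdot\xi_{n+1}\big).\tag{3.1}$$

*If $|X_n|\le1/\delta$, then $|h(X_{n+1})|\le Ce^{a_*|\xi_{n+1}|}$. The constants do not depend on $\delta$.*

*Proof.* Take the inner product of (2.1) with $a_j$ and drop the nonnegative terms $(a_j\cdot a_l)h_l$ with $l\ne j$. This gives (3.1). The second claim follows from $\sup_{u>0}ue^{-su}=1/(es)$. ∎

**Theorem 3.4.** *Let Assumption 2.2 hold and let $AA^\top\ge0$. Fix $x\in\mathbb R^d$ and $\varepsilon\in(0,1)$. There are $C,c,\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $n$,*

$$\|\operatorname{Law}_x(X_n)-\pi\|_{\rm TV}\le Ce^{-cn\delta}+C\,\mathrm{err}(\delta)+n\,T_\delta^{-(1-\varepsilon)}.\tag{3.2}$$

*Here $\mathrm{err}(\delta)=\sqrt{\delta\ell}$ if $\Sigma=\emptyset$, and $\mathrm{err}(\delta)=\delta^{1/5}$ in general.*

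*Proof.* See Appendix A.4.

The horizon $T_\delta$ in (3.2) cannot be replaced by any higher power of itself.

**Theorem 3.5.** *Let Assumption 2.1 hold, let $AA^\top\ge0$, and let $Q$ be non-resonant. Suppose that*

- *$|a_1|=a_*$, and $a_1$ is not a nonnegative combination of the other rows;*
- *some row $a_j$ satisfies $a_1\cdot a_j=0$ and $a_1\cdot Qa_j>0$.*

*Fix the starting point and let $N_\delta=\#\{n\ge0:|X_n|\le\sqrt\ell\}$. Then, as $\delta\to0$,*

$$\frac{\delta\log N_\delta}{\log^2(1/\delta)}\longrightarrow\frac1{4a_*^2}\quad\text{in probability.}$$

*For each $\varepsilon>0$, the average of $\|\operatorname{Law}(X_n)-\pi\|_{\rm TV}$ over $n<T_\delta^{1+\varepsilon}$ tends to $1$.*

*Proof.* See Appendix A.5.

**Remark.** The constant reflects how the chain escapes. The scheme becomes locally unstable when a line integral reaches about $-\ell$, but the resulting overshoot is harmless. Escape needs a kick of size about $1/\delta$, hence a line integral of about $-2\ell$. By Lemma 3.3, the noise must cover the second half of this distance in one step, which has probability $T_\delta^{-1+o(1)}$.

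## 4. Examples in Bayesian Imaging

In this section the prior is Gaussian with precision matrix $H$, so $Q=\alpha H+I/\lambda$ and the posterior is strongly log-concave. We take $\delta<1/\|Q\|$. The step size rule of [1] implies this bound, whatever value is inserted for the Lipschitz constant of the likelihood.

**Corollary 4.1.**

*(i) Let $A\ge0$ have two rows with disjoint supports. There are pixels $p<p'$ such that, for every $\epsilon>0$, NF-ULA with the one-layer flow $G(x)=x+\epsilon x_pe_{p'}$ has no invariant probability measure. This holds for all $\alpha,\lambda,\Omega,w,y$ and all $\delta<1/\|Q\|$.*

*(ii) NF-ULA is geometrically ergodic for every nonnegative $A$ if and only if all off-diagonal entries of $H$ are nonpositive.*

*(iii) If $H$ is a multiple of $I$ and $A$ is any real matrix, an invariant probability measure exists if and only if $a_i\cdot a_j\ge0$ for all $i,j$.*

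*Proof.* For (i), name the two rows $a_i,a_j$ and choose $p<p'$ so that $a_{i,p}>0$ and $a_{j,p'}>0$. Then $a_i\cdot a_j=0$ and

$$K_1(i,j)=-\delta\alpha\,G(a_i)\cdot G(a_j)=-\delta\alpha\epsilon\,a_{i,p}a_{j,p'}<0 .$$

For (ii), the sign condition is equivalent to $S\ge0$. This implies $K_k\ge0$ whenever $A\ge0$, and it is necessary when $A=I$. In (iii), each $K_k$ is a positive multiple of $AA^\top$. Theorem 3.1 applies in all three cases. ∎

**Example 4.2.** Take two pixels, $A=I$, $\alpha=\lambda=1$ and $G_\pm(x)=(x_1,\,x_2\pm\sqrt2\,x_1)$. Then

$$Q_\pm=\begin{pmatrix}4&\pm\sqrt2\\ \pm\sqrt2&2\end{pmatrix}$$

is non-resonant. For every $\delta<1/5$, the chain is geometrically ergodic with $G_-$ and has no invariant probability measure with $G_+$. Both chains satisfy (3.2) for small $\delta$. With $G_+$, Theorem 3.5 gives $N_\delta=\exp\big((1+o(1))\log^2(1/\delta)/(4\delta)\big)$ in probability.

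## 5. Conclusion and Outlook

The ergodicity theorem of [1] does not extend to Poisson CT, even for a flow arbitrarily close to the identity. For Gaussian-tailed priors, its validity is decided by the signs of $A(I-\delta Q)^kA^\top$. Accuracy over a very long finite horizon does extend, also to additive ReLU flows. This shows how a chain with no stationary distribution can give good reconstructions.

Several questions remain open. We do not know whether the chain can be null recurrent at the exceptional parameters of Theorem 3.2, and we have no exact ergodicity criterion for general ReLU flows. The exponent $1/5$ in Theorem 3.4 is not optimized. Finally, our small-step results keep the model fixed and do not track the dimension, so they do not certify the particular network and step size used in [1].

## Appendix A. Proofs

We write $h_n=h(X_n)$ and denote its entries by $h_{n,j}$. Under Assumption 2.1, (2.1) becomes

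$$X_{n+1}=SX_n+A^\top h_n+\zeta_{n+1},\qquad\zeta_{n+1}=\delta\beta(X_n)+\xi_{n+1}.\tag{A.1}$$

Since $se^{-s}\le1$ for all real $s$, we always have

$$x\cdot A^\top h(x)=\delta\sum_jw_j(a_j\cdot x)e^{-a_j\cdot x}\le C\delta.\tag{A.2}$$

Constants may depend on $\delta$ in A.2, but not in A.4 or A.5.

### A.1. Proof of Lemma 2.3

An affine flow has a Gaussian density. Conversely, suppose that $W=-\log q$ has a Lipschitz gradient. As a function of $x_d$,

$$W=\tfrac12\varphi_d^2x_d^2+\varphi_d\eta_dx_d+r(x_{<d}).$$

Each second difference of $W$ in the first $d-1$ variables is bounded uniformly in $x_d$. Hence all second differences of the continuous functions $\varphi_d^2$ and $\varphi_d\eta_d$ vanish, so both are affine. A positive affine function is constant. Thus $\varphi_d$ is constant and $G_d$ is affine. Subtract $G_d^2/2$ from $W$ and repeat with $d-1$ variables. ∎

### A.2. Proof of Theorem 3.1

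**Part (i).** Let $\mathcal K=\{x:AS^kx\ge0\text{ for all }k\ge0\}$. This is a closed convex cone with $S\mathcal K\subset\mathcal K$, and by hypothesis it contains every $a_j$. Put $D=\operatorname{dist}(\cdot,\mathcal K)$ and $s=\|S\|<1$.

If $\bar x$ is the projection of $x$ onto $\mathcal K$, then $S\bar x+A^\top h(x)\in\mathcal K$ and $a_j\cdot x\ge-a_*D(x)$. Starting from $x$, we therefore have

$$D(X_1)\le sD(x)+|\zeta_1|,\qquad|X_1|\le s|x|+Ce^{a_*D(x)}+|\zeta_1|.$$

For $V=|x|^2+e^{3a_*D}$ this gives

$$\mathbb E_xV(X_1)\le s|x|^2+Ce^{2a_*D(x)}+Ce^{3sa_*D(x)}\le sV(x)+C .$$

The sublevel sets of $V$ are compact. The transition density is continuous and positive, so the chain is irreducible and aperiodic, and compact sets are small. The $V$-uniform ergodic theorem [14, Theorem 16.0.1] proves (i).

**Part (ii).** Let $\phi(x)=\log(1+|x|)$, which is subadditive. We use two lemmas.

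**Lemma A.1.** *If the chain is stationary, then $\mathbb E[(\phi(X_2)-\phi(X_1))^+]<\infty$.*

*Proof.* We first bound the negative part. Condition on $X_0$ and write $X_1=v+\xi_1$. Then

$$X_2=W+S\xi_1+\zeta_2,\qquad W=Sv+A^\top h(v+\xi_1).$$

We claim that, uniformly in $v\ne0$,

$$\mathbb P(|W|\le\epsilon|Sv|)\le C\epsilon\qquad(0<\epsilon\le1/2).\tag{A.3}$$

On this event some $j$ satisfies $h_j(v+\xi_1)\ge|Sv|/(2ma_*)$. Fix such a $j$, put $e=a_j/|a_j|$, and vary $\xi_1$ along a line parallel to $e$. The lower bound on $h_j$ defines a half-line. On it, the derivative of $e\cdot W$ is

$$-\sum_l(a_l\cdot e)^2h_l(v+\xi_1)\le-c|Sv| .$$

So the part of the half-line where $|e\cdot W|\le\epsilon|Sv|$ has length at most $C\epsilon$. The density of $e\cdot\xi_1$ is bounded, and a union bound over $j$ proves (A.3).

Let $\Delta=\phi(X_2)-\phi(X_1)$. Since $S$ is invertible,

$$\Delta^-\le C+\log^+\frac{|Sv|}{|W|}+\phi(\xi_1)+\phi(S\xi_1+\zeta_2),$$

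where the logarithmic term is zero if $v=0$. By (A.3), $\mathbb E\Delta^-<\infty$.

Define $\Delta_M$ in the same way with $\min(\phi,M)$ in place of $\phi$. Stationarity gives $\mathbb E\Delta_M^+=\mathbb E\Delta_M^-\le\mathbb E\Delta^-$. Fatou's lemma completes the proof. ∎

The second lemma follows the rare-event strategy of [5]. The additional difficulty is that kicks on different rows could cancel each other's effects.

**Lemma A.2.** *If some row rings, there is an $N$ such that $\mathbb E_x\max_{n\le N+1}\phi(X_n)=\infty$ for every $x$.*

*Proof.* Let $\bar k$ be the largest $k(i)$ over ringing rows, and put $N=(m+1)(\bar k+1)+1$. Let $\gamma$ be the least nonzero value of $|K_k(j,l)|$ for $k\le N$, and put $\Lambda=1+2a_*^2/\gamma$. Fix $x$ and a ringing row $i$, and let $t\to\infty$. Below, $O(1)$ means bounded independently of $t$.

*Step 1: an event with separated kicks.* Let $E_t$ be the event that

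- $|X_1-tS^{k(i)}a_i|\le r$ and $|X_2-A^\top h_1|\le r$;
- $|X_{n+1}-SX_n-A^\top h_n|\le r$ for $2\le n\le N$;
- any two of the numbers $h_{n,j}$, $1\le n\le N$, $j\le m$, differ by a factor of at least $\Lambda$.

The rows are nonzero and distinct. Given the past, the last condition therefore excludes $X_n$ from at most $m^2N$ slabs, whose widths are bounded independently of $t$ and of the past. Choose $r$ so large that these slabs fill at most half of any ball of radius $r$.

The centres of the prescribed balls are within $O(t)$ of the conditional means at the first two steps, and within $O(1)$ afterwards. Hence $\mathbb P_x(E_t)\ge e^{-Ct^2}$.

On $E_t$, for $2\le n\le N$,

$$a_j\cdot X_n=\sum_{n'=1}^{n-1}\sum_lK_{n-1-n'}(j,l)\,h_{n',l}+O(1).\tag{A.4}$$

Among the terms with nonzero coefficient, call the one with the largest kick the *leading term*. By the choice of $\Lambda$, the other terms sum to at most half of it in absolute value.

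We also have $h_{1,j}\asymp\exp(-tK_{k(i)}(j,i))$. Thus each $h_{1,j}$ is either $O(1)$ or lies between $ce^{\gamma t}$ and $Ce^{a_*^2t}$. Call the latter *first-generation* kicks. There is at least one, and each lies on a ringing row.

*Step 2: a very negative line integral occurs.* Put $M=e^{\gamma t/2}$. We claim that, for large $t$, on $E_t$ we have $a_j\cdot X_n<-e^M$ for some $j$ and some $2\le n\le N$. Suppose not, and call a kick *second-generation* if it is at least $e^{2M}$. Such kicks exceed all first-generation kicks. By (A.4) and our supposition:

$(*)$ A leading term with a second-generation kick has a positive coefficient.

By induction on $n$, each $h_{n,j}$ with $2\le n\le N$ is either $O(1)$ or second-generation. Indeed, it is $O(1)$ if the leading term is absent, positive or $O(1)$. By $(*)$, the only other possibility is a first-generation kick with a negative coefficient. Then $a_j\cdot X_n\le-cM^2$, so $h_{n,j}$ is second-generation, and row $j$ rings.

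Each row receives at most one second-generation kick. To see this, recall that $K_k(j,j)>0$ for all $k$. After one such kick on row $j$, the leading term of $a_j\cdot X_n$ is always second-generation, and so it is positive by $(*)$.

Kicks of the two generations therefore occur at no more than $m+1$ times, the first of which is $n=1$. One of these times, $n_0\le1+m(\bar k+1)$, must be followed by $\bar k+1$ times at which all kicks are $O(1)$.

Let $h_{n',l}$ be the largest kick up to time $n_0$. Row $l$ rings, so $K_{k(l)}(j,l)<0$ for some $j$. At time $n=n'+1+k(l)\le n_0+\bar k+1\le N$, this kick gives the leading term of $a_j\cdot X_n$. By $(*)$ it is first-generation. Then no second-generation kick occurs up to $n_0$, so $n'=n_0=1$. But now $h_{n,j}$ is second-generation, with $n_0<n\le n_0+\bar k+1$. This contradicts the choice of $n_0$ and proves the claim.

*Step 3: conclusion.* At the time $n$ given by the claim, the sum in (A.2) yields $-X_n\cdot A^\top h_n\ge c\exp(e^M)-C$. On $E_t$ we also have $|A^\top h_n|\le|X_n|+|X_{n+1}|+r$. Hence $\max(\phi(X_n),\phi(X_{n+1}))\ge e^M/3$ for large $t$, and

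$$\mathbb E_x\max_{n\le N+1}\phi(X_n)\ge\tfrac13\exp\big(e^{\gamma t/2}-Ct^2\big)\longrightarrow\infty.\qquad∎$$

Suppose now that an invariant probability measure exists. By Lemma A.1, the nonnegative variable $\max_{0\le n\le N+1}\phi(X_n)-\phi(X_0)$ has finite mean for the stationary chain. By Lemma A.2, its conditional mean given $X_0$ is always infinite. This is a contradiction.

The chain is Feller. For a Feller chain without an invariant probability measure, the averaged probabilities of compact sets tend to zero [14, Theorem 12.1.2]. This proves (ii). ∎

### A.3. Proof of Theorem 3.2

The following deterministic lemma is stated with explicit constants, because we also use it as $\delta\to0$.

**Lemma A.3.** *Let Assumption 2.1 hold, with $AA^\top\ge0$ and $\delta<1/\|Q\|$. Let $\bar k\ge1$ and $\gamma\in(0,1]$. Let $\mathcal I$ be a set of ringing rows such that, for each $i\in\mathcal I$:*

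- *$k(i)\le\bar k$;*
- *$K_k(j,i)<0$ with $k\le\bar k+1$ implies $j\in\mathcal I$;*
- *the numbers $K_k(j,i)$, $1\le k\le\bar k+1$, $j\le m$, differ from zero and from each other by at least $\gamma$.*

*Put $\Lambda=C_0/\gamma$, where $C_0\ge2$ is large and depends only on $A$ and $\bar k$. Let $R_0$ satisfy*

$$R_0\ge\Lambda(1+\max_j\delta w_j),\qquad\gamma R_0\ge8\max_j|\log\delta w_j|,\qquad e^{\gamma R/2}\ge\Lambda R\ \text{ for all }R\ge R_0.\tag{A.5}$$

*Set $\underline R_n=2^{\lfloor n/(\bar k+1)\rfloor}R_0$. Suppose that $|X_0-R_0Sa_i|\le R_0/\Lambda$ for some $i\in\mathcal I$, and that $|\zeta_{n+1}|\le\underline R_n/\Lambda$ for all $n$. Then $|X_n|\ge\gamma\underline R_n/(2a_*)$ for all $n$.*

*Proof.* Put $Z_0=X_0$, $h_{-1}=0$ and $Z_{n+1}=SX_n+\zeta_{n+1}$. Then $X_n=Z_n+A^\top h_{n-1}$. Let $B=(m+1)a_*+2$, and note that $k(i)\ge1$ because $K_0\ge0$.

We attach to each time $n$ a label $(i,k,R)=(i_n,k_n,R_n)$ with $i\in\mathcal I$ and $1\le k\le k(i)+1$, such that:

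(a) $|Z_n-RS^ka_i|\le BkR/\Lambda$.

(b) Each entry of $h_{n-1}$ is *small*, meaning at most $R/\Lambda$, or *large*, meaning at least $\Lambda R$. Large entries lie on rows of $\mathcal I$ and differ pairwise by a factor of at least $\Lambda$. If $k=k(i)+1$, there is a large entry.

The label $(i,1,R_0)$ works at time $0$. Each update below either increases $k$ by one and keeps $R$, or resets $k$ to $1$ and multiplies $R$ by at least $\Lambda$. Consequently $R_n\ge\underline R_n$, and $|\zeta_{n+1}|\le R_n/\Lambda$.

*The next kick.* Assume (a) and (b) at time $n$. For large $C_0$ we have $|Z_n|\le(a_*+1)R$. If $a_j\cdot a_l>0$ for some row $l$ with a large entry, then $a_j\cdot X_n\ge0$, again for large $C_0$. For every other $j$,

$$|a_j\cdot X_n-RK_k(j,i)|\le\big(a_*B(\bar k+1)+ma_*^2\big)R/\Lambda\le\gamma R/8 .$$

Call $j$ *excited* if it is of this second kind and $K_k(j,i)<0$. By (A.5), an excited row satisfies

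$$\big|\log h_{n,j}-R|K_k(j,i)|\big|\le\gamma R/4,\tag{A.6}$$

while all other rows have $h_{n,j}\le\delta w_j\le R/\Lambda$. Excited rows belong to $\mathcal I$. Their kicks are at least $\Lambda R$ and differ pairwise by a factor of at least $e^{\gamma R/2}\ge\Lambda$.

*Case 1: $h_{n-1}$ has no large entry.* Then $k\le k(i)$, and we take the label $(i,k+1,R)$. The error in (a) grows by at most $(ma_*+1)R/\Lambda$. The excited kicks are large and the others are small. If $k=k(i)$, some row is excited. Thus (a) and (b) hold at time $n+1$.

*Case 2: $h_{n-1}$ has a large entry.* Let $R'=h_{n-1,l}\ge\Lambda R$ be the largest, and take the label $(l,1,R')$. Then

$$|Z_{n+1}-R'Sa_l|\le(a_*+1)R+(m-1)a_*R'/\Lambda+R/\Lambda\le BR'/\Lambda,$$

which is (a). For (b), it remains to show that every excited kick $h_{n,j}$ differs from $R'$ by a factor of at least $\Lambda$. Row $l$ was excited at time $n-1$, so (A.6) applies to $R'$ with the previous label.

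If the previous update was Case 1, that label is $(i,k-1,R)$. The separation of $K_k(j,i)$ from $K_{k-1}(l,i)$ then gives $|\log(h_{n,j}/R')|\ge\gamma R/2$.

If the previous update was Case 2, then $R_{n-1}\le R/\Lambda$. Hence $\log R'\le(a_*^2+1)R/\Lambda\le\gamma R/4$, whereas $\log h_{n,j}\ge3\gamma R/4$. This completes the induction.

Finally, (a) gives $|a_j\cdot Z_{n+1}|\ge7\gamma R_{n+1}/8$ for every $j$. Therefore

$$|X_n|\ge|Z_{n+1}|-|\zeta_{n+1}|\ge\gamma R_n/(2a_*).\qquad∎$$

We now prove the theorem. Each $K_k(j,i)$ is a polynomial in $\delta$ whose derivative at $0$ is $-k\,a_i\cdot Qa_j$. By non-resonance, for fixed $i$ these polynomials, with $k\ge1$ and $j\le m$, are nonzero and pairwise distinct. So are their values, outside a countable set of $\delta$.

Fix such a $\delta$ at which some row rings. Lemma A.3 applies with $\mathcal I$ the set of all ringing rows, $\bar k=\max_{i\in\mathcal I}k(i)$, and some $\gamma>0$.

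Let $\mathcal B$ be a ball centred at the origin. Choose $R_0$ so large that (A.5) holds, that $\gamma R_0/(2a_*)$ exceeds the radius of $\mathcal B$, and that the noise condition has probability at least $1/2$ from every start. The last requirement can be met because $\beta$ is bounded.

From any point of $\mathcal B$, the chain enters the ball of radius $R_0/\Lambda$ around $R_0Sa_i$ in one step with probability bounded below. With probability at least $1/2$ it then never returns to $\mathcal B$. By the strong Markov property, $\mathcal B$ is visited finitely often almost surely. Since $\mathcal B$ is arbitrary, $|X_n|\to\infty$. ∎

### A.4. Proof of Theorem 3.4

Let $\tau=\inf\{n:|X_n|>1/\delta\}$, $F(x)=x+\delta b_0(x)+A^\top h(x)$ and $r=1-\kappa\delta$. Expanding the square and using Assumption 2.2 and (A.2), we obtain for small $\delta$

$$|F(x)|^2\le r|x|^2+C\delta+C|h(x)|^2.\tag{A.7}$$

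**Step 1: the exit time.** We show that

$$\mathbb P_x(\tau\le n)\le nT_\delta^{-(1-\varepsilon)}.\tag{A.8}$$

For $k\le\tau$, iterating (A.7) and using Lemma 3.3 gives

$$|X_k|^2\le C+C\sum_{i=1}^kr^{k-i}e^{2a_*|\xi_i|}+2\sum_{i=1}^kr^{k-i}F(X_{i-1})\cdot\xi_i .\tag{A.9}$$

Put $\eta=\varepsilon/4$, $J=\lceil\delta^{-3/2}\rceil$ and $\tilde F=F\,\mathbf 1_{\{|F|\le2/\delta\}}$. For each $1\le k\le n$, consider three conditions.

1. $|\xi_k|\le(1-\eta)\ell/a_*$. By Chernoff's bound this fails with probability at most $\eta^{-d/2}T_\delta^{-(1-\eta)^3}$.
2. At most $\ell^3$ indices $i\in(k-J,k]$ have $|\xi_i|>1$. This fails with probability at most $(Je^{-1/(5\delta)})^{\ell^3}\le e^{-\ell^3/(6\delta)}$.
3. $\sum_{i\le k}r^{k-i}\tilde F(X_{i-1})\cdot\xi_i\le\delta^{-2}/4$. The summands are conditionally centred Gaussian, with conditional variances at most $8r^{2(k-i)}/\delta$. These bounds sum to at most $C\delta^{-2}$, so the condition fails with probability at most $e^{-c/\delta^2}$.

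For small $\delta$, the probability that any condition fails is at most the right side of (A.8).

Suppose that all of them hold and that $k=\tau\le n$. By condition 1 and Lemma 3.3, $|F(X_{i-1})|\le1/\delta+C\delta^{-1+\eta}\le2/\delta$ for $i\le k$. So the last term of (A.9) is at most $\delta^{-2}/2$. By conditions 1 and 2, the first sum in (A.9) is at most

$$C/\delta+(\ell^3+Cr^J/\delta)\,\delta^{-2+2\eta}=o(\delta^{-2}).$$

Hence $|X_\tau|<1/\delta$, which is a contradiction. This proves (A.8).

**Step 2: moments before exit.** Define

$$\mu_p=\sup_n\mathbb E[\langle X_n\rangle^p;\,n<\tau],\qquad\nu_p=\sup_{n,j}\mathbb E[u_j(X_n)^p;\,n<\tau].$$

We show that both are bounded as $\delta\to0$, for each fixed $p\ge1$. On $\{n<\tau\}$, write $u=u_j(X_n)$. By (3.1),

$$\mathbb E[u_j(X_{n+1})^p\mid X_n]\le u^pe^{-c\delta u+C\delta\langle X_n\rangle}\le e^{-\delta}u^p+C'\delta\langle X_n\rangle^{p+1}.$$

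The second inequality is immediate if $cu\ge(C+1)\langle X_n\rangle$. Otherwise it follows from $u=O(\langle X_n\rangle)$ and $\delta\langle X_n\rangle\le2$. Iteration gives $\nu_p\le C(1+\mu_{p+1})$.

For an integer $s\ge2$, Gaussian moments and Young's inequality give

$$\mathbb E|v+\xi|^{2s}\le|v|^{2s}+C\delta(1+|v|^{2s-2})\le(1+\kappa\delta/2)|v|^{2s}+C\delta .$$

By (A.7) and convexity of $t\mapsto t^s$,

$$|F(x)|^{2s}\le r|x|^{2s}+C\delta\big(1+\delta^s|u(x)|^{2s}\big).$$

Together these give $\mu_{2s}\le C(1+\delta^s\nu_{2s})$. Before $\tau$ we have $\langle X_n\rangle\le2/\delta$, so $\mu_{2s}$ is finite and $\mu_{2s+1}\le2\mu_{2s}/\delta$. Therefore

$$\mu_{2s}\le C+C\delta^{s-1}\mu_{2s}.$$

For small $\delta$ this bounds $\mu_{2s}$. Since $s$ is arbitrary, each $\mu_p$ and $\nu_p$ is bounded.

**Step 3: the diffusion.** Let $b=b_0+\sum_jw_ju_ja_j$, and let $Y$ solve $dY_t=b(Y_t)\,dt+\sqrt2\,dB_t$, with generator $\mathcal A$. The drift is locally bounded and satisfies $x\cdot b(x)\le-\kappa|x|^2+C$.

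Under these conditions the equation has a unique nonexplosive solution [15]. It has continuous positive transition densities, and $\pi$ is its invariant law [16]. The inequality $\mathcal A(1+|x|^2)\le-c(1+|x|^2)+C$ and [17, Theorem 6.1] then give

$$\|\operatorname{Law}_z(Y_t)-\pi\|_{\rm TV}\le C\langle z\rangle^2e^{-c_1t}\qquad\text{for all }z,t.\tag{A.10}$$

As in Step 2, using $AA^\top\ge0$,

$$\mathcal A|x|^{2s}\le-\kappa|x|^{2s}+C,\qquad\mathcal Au_j^p\le u_j^p(-cu_j+C\langle x\rangle)\le-u_j^p+C\langle x\rangle^{p+1}.\tag{A.11}$$

Put $N=\min(n,\lceil\ell/(c_1\delta)\rceil)$ and $T=N\delta\le C\ell$. Start $Y$ from the subprobability measure $\sigma=\mathbb P_x(X_{n-N}\in\cdot\,,\ n-N<\tau)$. By Step 2 and (A.11), each fixed moment of $\langle Y_t\rangle$ and of $|u(Y_t)|$ is bounded uniformly in $t$, $n$ and small $\delta$. With $\underline t=\delta\lfloor t/\delta\rfloor$, it follows that $\mathbb E_\sigma|Y_t-Y_{\underline t}|^p\le C_p\delta^{p/2}$.

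**Step 4: comparison over the last $N$ steps.** We use Girsanov's theorem and Pinsker's inequality, as in [18]. We take the relative entropy of the diffusion with respect to the interpolated chain, so that only moments of the diffusion appear:

$$\int\|\operatorname{Law}_z(X_N)-\operatorname{Law}_z(Y_T)\|_{\rm TV}\,\sigma(dz)\le\Big(\frac18\int_0^T\mathbb E_\sigma|b(Y_t)-b(Y_{\underline t})|^2dt\Big)^{1/2}.\tag{A.12}$$

Let $\Gamma_t$ be the event that the segment $[Y_{\underline t},Y_t]$ meets $\Sigma$. Then

$$|b(Y_t)-b(Y_{\underline t})|\le C\big(1+|u(Y_t)|+|u(Y_{\underline t})|\big)|Y_t-Y_{\underline t}|+C\big(\langle Y_t\rangle+\langle Y_{\underline t}\rangle\big)\mathbf 1_{\Gamma_t}.$$

The first term contributes at most $CT\delta$ to the integral in (A.12). If $\Sigma=\emptyset$, then (A.12) is at most $C\sqrt{\delta\ell}$.

Otherwise put $\theta=\delta^{0.45}$. On $\Gamma_t$, either $|Y_t-Y_{\underline t}|>\theta$ or $\operatorname{dist}(Y_t,\Sigma)\le\theta$. By the twentieth moment bound, the first event has probability at most $C\delta$.

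For the second, choose $f\in C^2(\mathbb R)$ with $f''\ge\mathbf 1_{[-\theta,\theta]}$ and $|f'|\le2\theta$. For a hyperplane $\{e\cdot x=s_0\}$ with $|e|=1$, Itô's formula applied to $f(e\cdot Y_t-s_0)$ gives

$$\int_0^T\mathbb P_\sigma(|e\cdot Y_t-s_0|\le\theta)\,dt\le2\theta\,\mathbb E_\sigma\Big[|Y_T-Y_0|+\int_0^T|b(Y_t)|\,dt\Big]\le C\theta(1+T).$$

Hence $\int_0^T\mathbb P_\sigma(\Gamma_t)\,dt\le C\ell\delta^{0.45}$. By Hölder's inequality with exponents $20$ and $20/19$, the second term contributes at most $C\ell\delta^{0.42}$. Thus (A.12) is at most $C\delta^{1/5}$.

By the Markov property at time $n-N$, the left side of (3.2) is at most the sum of $\mathbb P_x(\tau\le n-N)$, the bound (A.12), and the $\sigma$-integral of (A.10) at $t=T$. The last of these is at most $Ce^{-c_1n\delta}+C\delta$. Together with (A.8), this proves the theorem. ∎

### A.5. Proof of Theorem 3.5

Let $\mathcal B_\delta=\{|x|\le\sqrt\ell\}$ and fix $\varepsilon\in(0,1)$.

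**Lower bound.** Put $n_*=\lfloor T_\delta^{1-\varepsilon}\rfloor$. By (A.8), applied with $\varepsilon/2$, and the bound on $\mu_2$,

$$\mathbb P(X_n\notin\mathcal B_\delta)\le C/\ell+T_\delta^{-\varepsilon/2}\qquad(n<n_*).$$

By Markov's inequality, $N_\delta\ge n_*/2$ with probability tending to one.

**Upper bound.** Let $\mathcal I$ be the set of rows $i$ for which some $j$ has $a_i\cdot a_j=0$ and $a_i\cdot Qa_j>0$. It contains row $1$. For $k=1,2$,

$$K_k(j,i)=a_i\cdot a_j-k\delta\,a_i\cdot Qa_j+O(\delta^2).$$

By non-resonance, for all small $\delta$ the set $\mathcal I$ satisfies the hypotheses of Lemma A.3 with $\bar k=1$ and $\gamma=c\delta$. In particular $\Lambda\asymp1/\delta$.

By Farkas' lemma there is a $z$ with $a_1\cdot z=-1$ and $a_j\cdot z\ge0$ for $j\ne1$. Since $a_1$ is a longest row and the rows are distinct, $\rho_j=a_j\cdot a_1/a_*^2<1$ for $j\ne1$. Fix a small $\eta>0$ with $(1+\eta)\rho_j\le1$ for all $j\ne1$. From an arbitrary $x\in\mathcal B_\delta$, we prescribe an escape route in four stages.

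1. The chain follows the segment from $x$ to $\ell z$ in $\lceil\ell\rceil$ equal steps, staying within distance $1$ of each waypoint. All line integrals on the segment are at least $-\ell$. So the kicks, the terms $\delta b_0$ and the step lengths are $O(1)$. This stage has probability at least $e^{-C\ell/\delta}$.

2. It jumps to a point $X$ within distance $1$ of $\ell z-(1+\eta)\ell a_1/a_*^2$. This has probability at least $e^{-C\ell/\delta}T_\delta^{-(1+\eta)^2}$. At $X$ we have $a_1\cdot X=-(2+\eta)\ell+O(1)$, and $a_j\cdot X\ge-\ell-O(1)$ for $j\ne1$. So the kick on row $1$, which we call $R_0$, has order $\delta^{-1-\eta}$, and all other kicks are $O(1)$.

3. The next two noise vectors have norm at most $1$, which has probability at least $1/4$. The next state is $X'=R_0a_1+O(\ell)$, and $|h(X')|\le C$ by Lemma 3.3. The state after it is $X''=R_0Sa_1+O(\ell)$.

4. Since $\gamma R_0\asymp R_0/\Lambda\asymp\delta^{-\eta}$, condition (A.5) holds and $|X''-R_0Sa_1|\le R_0/\Lambda$. The noise condition of Lemma A.3 has probability at least $1/2$. On that event, the norm of the chain stays above $c\delta^{-\eta}>\sqrt\ell$ forever.

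Thus, from every point of $\mathcal B_\delta$, the chain makes at most $\lceil\ell\rceil+4$ visits to $\mathcal B_\delta$ with probability at least

$$p_\delta=e^{-C\ell/\delta}\,T_\delta^{-(1+\eta)^2}.$$

The strong Markov property gives $\mathbb EN_\delta\le(\lceil\ell\rceil+4)/p_\delta$. Now $\ell/\delta=o(\log T_\delta)$, and $\eta$ can be taken arbitrarily small. Hence $\mathbb EN_\delta\le T_\delta^{1+\varepsilon/2}$ for small $\delta$. Markov's inequality and the lower bound prove the convergence in probability.

Finally,

$$\|\operatorname{Law}(X_n)-\pi\|_{\rm TV}\ge\pi(\mathcal B_\delta)-\mathbb P(X_n\in\mathcal B_\delta).$$

The first term on the right tends to $1$. The average of the second over $n<T_\delta^{1+\varepsilon}$, or over any longer initial range, is at most $T_\delta^{-\varepsilon/2}$. This proves the last assertion. ∎
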